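# The cost in quadratic risk of a Bayesian testing component, and a sharp limit for neutral data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A testing component is the part of a prior that is carried by null hypotheses, and neutral data fix its weight against a vague alternative. For a $p$-variate normal mean with known variance, this article determines the worst-case quadratic risk that such a component imposes as $p\to\infty$. The answer depends on the neutral value $F$ and on the exponential growth rate $h$ of the number of hypotheses, which are affine subspaces of dimension $o(p)$. There is a critical value $F^*(h)$. It falls from $2$ at $h=0$ to $1.6377\ldots$, a value that also covers completely arbitrary components. Below it, for large $p$, every component can be embedded in a proper prior that preserves its posterior in the region marked out by $F$, and whose posterior mean is admissible and has smaller risk than least squares at every parameter value. Above it, there are components for which no prior preserves the posterior and has a minimax mean. A smaller, explicit limit is given for every $p\ge5$.

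**Keywords:** Bayesian hypothesis testing; neutral data; minimax estimation; admissibility; model choice in high dimensions.

## 1 Introduction

A vector $X\sim N(\theta,I_p)$ is observed, and one prior is to serve both for testing hypotheses about $\theta$ and for estimating it. Spitzner (2011) makes this possible under vague priors by calibrating the test on *neutral data*, which are imaginary data that favor neither side. For $H_0:\theta=0$, a flat alternative, and neutral data of squared length $pF$, his neutral-data comparison is given by
$$-2\log NDC_0=\|X\|^2-pF. \tag{1}$$
His default is $F=\log n$, where $n$ indexes precision. He closes by asking how a complicated testing component would affect the decision-theoretic performance of a hierarchical prior.

That question is studied here under the risk $R(\theta,\delta)=E_\theta\|\delta(X)-\theta\|^2$. Least squares has constant risk $p$, so an estimator is minimax exactly when its risk never exceeds $p$. The testing component is a probability measure $G$, which may combine any number of hypotheses with any priors on them. Its distance from a point $y$ is measured by
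$$J(y)=-2\log\int e^{-\|y-t\|^2/2}\,G(dt).$$
For the point null, $J(\theta)=\|\theta\|^2$, and (1) favors $H_0$ with probability tending to one when $J(\theta)/p$ stays below $F-1$. The following definition asks the same of a general component. Total variation distance is written $d_{TV}$.

**Definition 1.** *Priors $\Lambda_p$, proper or not but with finite marginal densities,* retain $G_p$ at level $F>1$ *if, for every $\epsilon>0$,*
$$\sup_{\theta:\ J(\theta)\le(F-1-\epsilon)p}E_\theta\, d_{TV}\{\Lambda_p(\cdot|X),G_p(\cdot|X)\}\to0\qquad(p\to\infty).$$

The main result is the exact limiting price of retention, in the worst case over $G$. In particular, there is no price at all, for any $G$ and all large $p$, when
$$F<3-a_*^2-\log(2-a_*)=1.6377\ldots, \tag{2}$$
where $a_*$ is the real root of $a^3=a+1$. No larger constant has this property.

### 1.1 Related literature

Proper Bayes minimax estimators go back to Strawderman (1971). The standard tool is Stein's (1981) condition that the square root of the marginal density be superharmonic; see Fourdrinier, Strawderman, and Wells (1998). George (1986) obtains minimax shrinkage toward several targets by mixing superharmonic marginals, which are improper. The closest construction to the present one is that of Bhagwat, Strawderman, and George (2026), who obtain proper Bayes minimax shrinkage toward finitely many points by flattening the mixed priors. Mixing, flattening, and Stein's condition are all borrowed below to build the alternative. Those priors, however, put no mass on the targets, so they do not test them.

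For a single point null, the constant $2$ has a classical counterpart. The positive-part James-Stein estimator remains minimax when it vanishes on $\|X\|^2\le2(p-2)$. Zhou and Hwang (2005) and Maruyama (2014) give minimax estimators that set individual coordinates to zero. In the other direction, Yang (2005) and Leeb and Pötscher (2008) show that consistent selection in fixed dimension forces unbounded scaled risk. Compromises between a given prior and minimaxity are studied by Hodges and Lehmann (1952) and Berger (1982).

The quantity $J$ is a form of the index of resolvability of Barron and Cover (1991). The least favorable components below are random spherical codes, as in Shannon (1959).

### 1.2 Objectives and outline

Section 2 constructs the prior and identifies its neutral data. Section 3 bounds its risk, shows that no prior does better in the worst case, and evaluates the critical value. Section 4 applies the construction to model choice. Section 5 discusses limitations, and all proofs are in the appendix.

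## 2 The prior and its neutral data

### 2.1 Construction

Let $p\ge5$, and set
$$b=\frac{3p-4}{8},\qquad k(y)=\Big(1+\frac{\|y\|^2}{p^6}\Big)^{-b},\qquad u(y)=\int k(y-t)\,G(dt).$$
The prior is proportional to $\Pi=\Pi_0+\Pi_1$, where
$$\Pi_0(dt)=u(t)\,\omega(t)\,G(dt),\qquad \Pi_1(dt)=\tau\,u(t)^2\,dt,\qquad \tau=(2\pi e^F)^{-p/2}. \tag{3}$$
The two terms represent $H_0$ and $H_1$. Two choices of $\omega$ are used:
$$\omega\equiv1\qquad\text{or}\qquad\omega=\min\{1,e^{Fp}u\}. \tag{4}$$
The second discounts parts of $G$ that are both remote and of exponentially small mass.

Since $u\le1$ and $\int u^2\le\int k^2<\infty$, the prior is proper. The measures $\Pi_0$ and $G$ have the same null sets, so no hypothesis is lost. The kernel $k$ is a very diffuse scale mixture of Gaussian kernels, which makes $\Pi_1$ a vague hierarchical prior spread around $G$. The posterior mean under a prior $\Lambda$ is written $\delta_\Lambda$.

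### 2.2 Calibration

Set $D(y)=J(y)+2\log u(y)$. This quantity is unaffected by renormalization of $G$. Since $e^{-\|y\|^2/4}\le k(y)\le1$,
$$0\le D\le J\qquad\text{and}\qquad u\ge e^{-J/2}. \tag{5}$$

**Theorem 1.** *Fix $F>1$ and $\epsilon>0$, and use either choice in (4). There are constants $C,c>0$, depending only on $F$ and $\epsilon$, such that the following hold for all $p\ge5$ and all $G$.*

*(i) For every $x$,*
$$\Big|-2\log\frac{P[H_0|x]}{P[H_1|x]}-\{D(x)-2\log\omega(x)-pF\}\Big|\le Cp^{-2}\{p+D(x)\}^{1/2}.$$

*(ii) If $\omega(\theta)=1$ and $D(\theta)\le(F-1-\epsilon)p$, then*
$$E_\theta P[H_1|X]\le Ce^{-cp},\qquad E_\theta\, d_{TV}\{\Pi(\cdot|X),G(\cdot|X)\}\le Cp^{-3/2},\qquad E_\theta\|\delta_\Pi-\delta_G\|^2\le Cp^{-2}.$$

Statement (i) extends (1). Where $\omega=1$, the neutral data are, up to negligible error, the solutions of $D(x)=pF$. For the point null, $D(x)=\|x\|^2\{1+O(p^{-5})\}$.

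By (5), the conditions of (ii) hold whenever $J(\theta)\le(F-1-\epsilon)p$. Hence $\Pi$ retains $G$ at level $F$.

## 3 The risk of the testing component

### 3.1 The sharp limit

Fix a nonnegative sequence $d_p=o(p)$. For $0\le h<\infty$, let $\mathcal G_p(h)$ consist of the probability measures carried by a union of at most $\exp(hp+d_p)$ affine subspaces, each of dimension at most $d_p$. Let $\mathcal G_p(\infty)$ consist of all probability measures on $\mathbb R^p$. Put
$$\gamma_h=(1-e^{-2h})^{1/2},\qquad \Phi(a,\gamma)=1+a^2-2a\gamma-\log(1-\gamma^2),$$
with $\Phi=\infty$ when $|\gamma|=1$. For $F>1$, define
$$r(F,h)=\max\{a^2-a\gamma:\ a\ge0,\ -1\le\gamma\le\gamma_h,\ \Phi(a,\gamma)\le F\}. \tag{6}$$
The last constraint says that $|a-\gamma|\le y(\gamma)$, where $y(\gamma)^2=F-1+\gamma^2+\log(1-\gamma^2)$. Thus $r$ is the maximum of $y(\gamma)\{y(\gamma)+\gamma\}$ over those $\gamma\in[0,\gamma_h]$ at which $y$ is real. It is positive, continuous, and strictly increasing in $F$.

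**Theorem 2.** *Fix $F>1$, $h\in[0,\infty]$, and $\eta>0$, and take $\omega=\min\{1,e^{Fp}u\}$. For all sufficiently large $p$, all $G\in\mathcal G_p(h)$, and all $\theta\in\mathbb R^p$,*
$$R(\theta,\delta_\Pi)<p+\{r(F,h)+\eta-1\}\,p\;E_\theta P[H_0|X]. \tag{7}$$

There is no additive remainder in (7). When $r+\eta<1$, it therefore gives exact minimaxity, with savings proportional to the expected posterior probability of $H_0$. In every case $\delta_\Pi$ is the unique Bayes rule for a proper prior with finite Bayes risk, so it is admissible.

The next result shows that $r$ cannot be improved by any other choice of prior.

**Theorem 3.** *Fix $F>1$, $h\in[0,\infty]$, and $\eta>0$. There are finitely supported $G_p\in\mathcal G_p(h)$, with $J(0)\le(F-1)p$ for large $p$, such that all priors $\Lambda_p$ retaining $G_p$ at level $F$ satisfy*
$$\liminf_{p\to\infty}R(0,\delta_{\Lambda_p})/p\ge r(F,h)-\eta.$$

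Every estimator has maximum risk at least $p$. The two theorems therefore identify $\max\{1,r(F,h)\}$ as the limiting factor by which retention inflates the maximum risk, in the worst case over $\mathcal G_p(h)$.

**Corollary 1.** *Let $\gamma=\min\{\gamma_h,a_*^{-2}\}$ and $a=\{\gamma+(\gamma^2+4)^{1/2}\}/2$, and put*
$$F^*(h)=2-a\gamma-\log(1-\gamma^2).$$

*(i) If $1<F<F^*(h)$, every sequence $G_p\in\mathcal G_p(h)$ is retained at level $F$ by proper priors whose posterior means, for large $p$, are admissible and have risk less than $p$ everywhere.*

*(ii) If $F>F^*(h)$, there is a sequence $G_p\in\mathcal G_p(h)$ such that all priors retaining it at level $F$ have $\liminf R(0,\delta_{\Lambda_p})/p>1$.*

*For $h\ge-\frac12\log(2-a_*)=0.1963\ldots$, the value $F^*(h)$ is the constant in (2).*

| $h$ | 0 | 0.01 | 0.05 | 0.10 | $\ge0.197$ |
|---|---|---|---|---|---|
| $F^*(h)$ | 2 | 1.869 | 1.740 | 1.674 | 1.638 |

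Table 1: *Critical neutral values.*

For a subexponential family of hypotheses, the critical value is the AIC penalty of $2$ per parameter. For a rich family that value is too large, since $r(2,\infty)\approx1.49$.

Formula (6) explains the difference. A rich family contains points at distance $a\sqrt p$ from $\theta$ whose direction has cosine $\gamma$ with the noise, and these fit the data better than their distance warrants. Reaching cosine $\gamma$ takes about $(1-\gamma^2)^{-p/2}$ points, among which the prior mass must be divided. Beyond $\gamma=a_*^{-2}$ this division costs more than the improved fit gains, so further hypotheses do not lower $F^*$.

### 3.2 An explicit limit

A somewhat smaller neutral value can be certified without asymptotics.

**Theorem 4.** *Let $p\ge5$, let $G$ be any probability measure, and use either choice in (4). If*
$$F\le1.49-(8\log p+9)/p,$$
*then $\delta_\Pi$ is admissible and $R(\theta,\delta_\Pi)<p$ for every $\theta$.*

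The bound exceeds $1.03$ at $p=100$, $1.23$ at $p=200$, and $1.42$ at $p=1000$. For small $p$ it is below one, or even negative. In that case $F$ only sets the constant $\tau$, and Theorem 1 does not apply.

### 3.3 Comparison with tempered posteriors

The same results give a sharp relation between the risk of an ordinary Bayes rule and the prior mass near the truth.

**Corollary 2.** *For fixed $\kappa>0$ and $h\in[0,\infty]$,*
$$\lim_{p\to\infty}\ \sup\{R(\theta,\delta_G)/p:\ G\in\mathcal G_p(h),\ J(\theta)\le\kappa p\}=r(1+\kappa,h).$$
*Moreover, $r(1+\kappa,\infty)\sim(2\kappa/3)^{3/4}$ as $\kappa\to0$.*

When the likelihood is raised to the power $1/2$, the inequalities of Leung and Barron (2006) and Dalalyan and Tsybakov (2008) bound the risk by $2J(\theta)$. Corollary 2 shows that the untempered posterior mean obeys no bound $CJ(\theta)$ with a universal constant, and it identifies the function that replaces that bound.

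## 4 Model choice in high dimensions

The limit on $F$ concerns only the comparison of the whole component with the alternative. Comparisons within the component may use much larger neutral values.

Consider finitely many linear subspaces $V_j$, with positive weights $w_j$ summing to one. Let
$$G^\circ=\sum_jw_j(2\pi)^{-\dim(V_j)/2}\,\mathrm{Leb}_{V_j}.$$
Under this improper prior, model $j$ has posterior probability proportional to $w_j\exp\{-\mathrm{dist}(X,V_j)^2/2\}$. The choice $w_j\propto e^{-f\dim(V_j)/2}$ gives the known-variance, flat-prior form of Spitzner's model-choice procedure, with neutral value $f$ per constraint.

**Corollary 3.** *Suppose every $\dim V_j\le d$, where $d\ge1$ and $d\log p=o(p)$. For large $p$ there is a proper prior $\Pi$ whose posterior mean is admissible and has risk less than $p$ everywhere, and for which*
$$E_\theta\,d_{TV}\{\Pi(\cdot|X),G^\circ(\cdot|X)\}=O(p^{-3/2}),\qquad E_\theta\|\delta_\Pi-\delta_{G^\circ}\|^2=O(p^{-2}),$$
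*uniformly over all $\theta$ with $\min_j\{\mathrm{dist}(\theta,V_j)^2+2\log(1/w_j)\}\le p/3$.*

No bound on $\|\theta\|$ is needed. Coordinate subspaces give the following example.

**Corollary 4.** *Let $f=2\log p+4\log\log p$. For large $p$ there is a proper prior, depending only on $p$, whose posterior mean is admissible and has risk less than $p$ everywhere. Uniformly over vectors $\theta$ with $s\le p/(3\log^2p)$ nonzero entries:*

*(i) the risk is at most $\{2+o(1)\}s\log p+o(1)$;*

*(ii) the expected posterior probability of the true support tends to one, provided that each nonzero entry has magnitude at least $\sqrt f+\{2\log(s\log p)\}^{1/2}$.*

When $s\to\infty$ and $\log s=o(\log p)$, the bound in (i) is the asymptotic minimax risk over $s$-sparse vectors, including its constant (Donoho et al., 1992).

## 5 Conclusions

In high dimensions, the worst-case effect of a testing component on quadratic risk is given by $r(F,h)$. Below $F^*(h)$, testing is compatible with a proper prior, admissibility, and exact minimaxity. Above it, this is false in general, whatever prior is used for the alternative.

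Several restrictions should be kept in mind. The variance is known, and the case $F=F^*(h)$ is undecided. The threshold is a worst case, so a particular $G$ may tolerate a larger $F$. Finally, the positive results use the alternative in (3), rather than an arbitrary prescribed hyperprior. Where that alternative takes over, the proved improvement on least squares is strict but very small. It remains open how much additional shrinkage is possible there without lowering $F^*$.

## Appendix

Write $Z=X-\theta$ and $v=t-\theta$, where $t$ is the variable of integration. Let $\phi$ be the standard normal density, and let $Y$ be an independent standard normal vector. Gaussian concentration gives $Ee^{\lambda\|Y\|}\le\exp(\lambda\sqrt p+\lambda^2/2)$ for $\lambda\ge0$. Put
$$L=\frac1{2p^2}\le0.02,\qquad k_1=k^{1+1/b},\qquad \rho=\frac{G*k_1}{u}.$$
Since $(b+1)/p^3\le L$, the logarithms of $k$, $k_1$, $u$, $G*k_1$, and $\omega$ are $L$-Lipschitz. By Jensen's inequality,
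$$u^{1/b}\le\rho\le1. \tag{8}$$
Let $m_i=\phi*\Pi_i$. Write $E_1$ and $\delta_1$ for posterior expectation and posterior mean under $\Pi_1$. Since $m_1(x)=\tau Eu(x+Y)^2$,
$$-2L\sqrt p\le\log\frac{m_1(x)}{\tau u(x)^2}\le2L\sqrt p+2L^2. \tag{9}$$
Integration by parts gives $\delta_1(x)-x=2E_1\nabla\log u$, whose norm is at most $2L$.

**Lemma 1.** *Fix $x$, write $D=D(x)$, and suppose $|\psi(t)|\le2L\|t-x\|$. For $0\le\lambda\le1$, let $P_\lambda\propto e^{\lambda\psi}G(\cdot|x)$. Then $\int\|t-x\|^2dP_\lambda\le8(D+1)$, and at $\lambda=0$ this moment is at most $2D$. Moreover, $|\log\int e^\psi dP_0|$ and $d_{TV}(P_0,P_1)$ are at most $6L(D+1)^{1/2}$, and the means of $P_0$ and $P_1$ differ by at most $16L(D+1)$.*

*Proof.* Put $y=\|t-x\|$. Since $k(t-x)\ge e^{-y^2/4}$, we have $\int e^{y^2/4}dP_0\le e^{D/2}$. Jensen's inequality gives $\int y^2dP_0\le2D$. Use $2Ly\le y^2/8+8L^2$ in the numerator and Jensen's inequality in the denominator to obtain
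$$\int e^{y^2/8}dP_\lambda\le\exp\{8L^2+D/2+2L\sqrt{2D}\}\le e^{D+1}.$$
This proves the moment bound. The remaining claims follow by integrating over $\lambda$, with Cauchy-Schwarz, the identities
$$\frac d{d\lambda}\log\int e^{\lambda\psi}dP_0=\int\psi\,dP_\lambda,\qquad \frac d{d\lambda}\int g\,dP_\lambda=\mathrm{Cov}_{P_\lambda}(g,\psi).\qquad\square$$

*Proof.* (Theorem 1) Take $\psi(t)=\log(u\omega)(t)-\log(u\omega)(x)$ in Lemma 1. Then $P_1$ is the posterior under $\Pi_0$, and
$$m_0(x)=(2\pi)^{-p/2}e^{-J(x)/2}u(x)\omega(x)\int e^\psi dP_0.$$
Together with (9), this gives (i).

For (ii), let $\bar v$ be the mean of $v$ under $G(\cdot|x)$ at $x=\theta$. Lemma 1 gives $\|\bar v\|^2\le2D(\theta)\le2Fp$. By Jensen's inequality, $J(X)\le J(\theta)+\|Z\|^2-2\langle Z,\bar v\rangle$. Hence
$$D(X)\le D(X)-2\log\omega(X)\le D(\theta)+\|Z\|^2-2\langle Z,\bar v\rangle+4L\|Z\|. \tag{10}$$
The right side has second moment $O(p^2)$, and it exceeds $(F-\epsilon/2)p$ with probability at most $Ce^{-cp}$. Statement (i) now gives the bound on $E_\theta P[H_1|X]$. By Lemma 1,
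$$d_{TV}\{\Pi(\cdot|X),G(\cdot|X)\}\le P[H_1|X]+6L\{D(X)+1\}^{1/2},$$
$$\|\delta_\Pi-\delta_G\|\le C\,P[H_1|X]\{D(X)+1\}^{1/2}+16L\{D(X)+1\}.$$
The other two bounds follow from these and (10). $\square$

**Lemma 2.** *For any proper prior $\Lambda$,*
$$R(\theta,\delta_\Lambda)=E_\theta\int\langle v,v-Z\rangle\,\Lambda(dt|X).$$

*Proof.* The posterior expectation of $\|v\|^2$ is $\|\delta_\Lambda-\theta\|^2+\mathrm{tr}\,\mathrm{Cov}(t|X)$. The trace equals $\mathrm{div}\,\delta_\Lambda$, whose expectation is $E_\theta\langle Z,\delta_\Lambda-\theta\rangle$ by Stein's identity. Integrability holds because Lemma 1, applied to $\Lambda$, bounds the posterior second moment by $C(1+\|X\|^2)$. $\square$

This expression is linear in the posterior, which allows the two parts of $\Pi$ to be separated. Put
$$\ell=E_1\langle v,v-Z\rangle,\qquad Q(dt|X)=\frac{\phi(X-t)\,\Pi_0(dt)}{m_0(X)+m_1(X)}.$$
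The total mass of $Q$ is $P[H_0|X]$. Applying Lemma 2 to both $\Pi$ and $\Pi_1$ gives
$$R(\theta,\delta_\Pi)=R(\theta,\delta_1)+E_\theta\int\{\langle v,v-Z\rangle-\ell\}\,Q(dt|X). \tag{11}$$

**Lemma 3.** *For $p\ge5$, one has $\ell\ge p-2L(\sqrt p+\|Z\|)$ and*
$$R(\theta,\delta_1)\le p-\frac{\rho(\theta)}{38p^4}.$$

*Proof.* Let $\sigma^2=E_1\|t-X\|^2$. Integration by parts gives $\sigma^2=p+2E_1\langle t-X,\nabla\log u\rangle$, so $|\sigma^2-p|\le2L\sigma$. Consequently $\sigma\le\sqrt p+2L$ and $\sigma^2\ge p-2L\sqrt p$. The first claim follows from $\ell=\sigma^2+\langle Z,\delta_1-X\rangle$.

With $q=p^6+\|y\|^2$, one has $k/q=k_1/p^6$ and
$$\nabla k=-\frac{2by}{q}\,k,\qquad\nabla^2k=\Big\{-\frac{2b}{q}I+\frac{4b(b+1)}{q^2}yy^T\Big\}k.$$
Integrate against $G$, using $p-2b-2=(p-4)/4$ and $\|\nabla\log u\|^2\le4b^2\rho/p^6$. This gives
$$\frac{\Delta u}u\le-\frac{b(p-4)}{2p^6}\rho,\qquad \|\nabla^2\log u\|_{\rm Frob}\le\frac{8b^2+4b+2b\sqrt p}{p^6}\rho\le\frac{2\rho}{p^4}.$$
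The negative log posterior density under $\Pi_1$ therefore has Hessian at least $I/2$. For such a density, $\mathrm{Var}(g)\le2E\|\nabla g\|^2$ (Brascamp and Lieb, 1976). Thus $\mathrm{tr}\,\mathrm{Cov}_1(\nabla\log u)\le8p^{-8}E_1\rho$.

Stein's unbiased estimate of $R(\theta,\delta_1)-p$ is
$$\frac{2\Delta m_1}{m_1}-\|\nabla\log m_1\|^2=4E_1\frac{\Delta u}u+4\,\mathrm{tr}\,\mathrm{Cov}_1(\nabla\log u).$$
By the preceding bounds, it is at most
$$-\Big\{\frac{2b(p-4)}{p^6}-\frac{32}{p^8}\Big\}E_1\rho\le-\frac{E_1\rho}{19p^4}.$$
Finally, $\log\rho$ is $2L$-Lipschitz and $E_\theta E_1\|v\|\le2\sqrt p+2L$. Jensen's inequality gives $E_\theta E_1\rho\ge\rho(\theta)/2$. $\square$

**Lemma 4.** *For $p\ge5$, any Borel set $A$, and any $\beta\ge0$,*
$$E_\theta\int_A\{\langle v,v-Z\rangle-\ell+\beta\}_+\,Q(dt|X)\le\frac{2e^{p(F-\log2-0.8)/2+0.4\beta}}{u(\theta)}\int_A\omega(t)\,e^{-\|v\|^2/200}\,k_1(v)\,G(dt).$$

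*Proof.* Drop $m_0$ from the denominator of $Q$ and use (9), to obtain
$$Q(dt|X)\le\frac{\phi(Z-v)}{\tau u(\theta)}\,e^{L\|v\|+2L\|Z\|+2L\sqrt p}\,\omega(t)\,G(dt). \tag{12}$$
Bound the positive part using $y_+\le e^{0.4y}$ and the lower bound on $\ell$. Completing the square shows that $\phi(z)\phi(z-v)e^{0.4\langle v,v-z\rangle}$ equals $(4\pi)^{-p/2}e^{-\|v\|^2/100}$ times the $N(0.3v,I/2)$ density. Under that density,
$$Ee^{2.8L\|z\|}\le\exp\{0.84L\|v\|+2L\sqrt p+2L^2\}.$$
Also $1\le k_1(v)e^{L\|v\|}$. Collecting terms gives the stated bound with its factor $2$ replaced, inside the integral, by
$$\exp\{-\|v\|^2/200+2.84L\|v\|+4.8L\sqrt p+2L^2\}.$$
For $p\ge5$ this is at most $e^{0.38}<2$. $\square$

*Proof.* (Theorem 2) Write $r=r(F,h)$ and
$$W=\{\langle v,v-Z\rangle-\ell-(r+\eta-1)p\}_+.$$
By (11) and Lemma 3, it suffices to show, uniformly in $G$ and $\theta$, that
$$E_\theta\int W\,Q(dt|X)\le Ce^{-cp}\rho(\theta). \tag{13}$$

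Let $A=\{t:\|v\|^2\le200Fp,\ u(t)\ge e^{-2Fp}\}$. Outside $A$, one has $\omega(t)e^{-\|v\|^2/200}\le e^{-Fp}$. Lemma 4 with $\beta=p$ bounds the contribution of $A^c$ by $2e^{-Fp/2}\rho(\theta)$.

Suppose $A$ is nonempty. For large $p$ we then have $u(\theta)\ge e^{-2Fp}/2$, so (8) bounds $\rho(\theta)$ below by a positive constant. It remains to bound the contribution of $A$ by $Ce^{-cp}$. Note that $k(v)\ge1/2$ on $A$, so $G(A)\le2u(\theta)$.

Write $\|v\|=a\sqrt p$ and $\|Z\|=\zeta\sqrt p$, and let $\gamma$ be the cosine of the angle between $v$ and $Z$. There is an $\epsilon>0$ such that the conditions
$$|\zeta^2-1|\le\epsilon,\qquad a^2\le200F,\qquad\gamma\le\gamma_h+\epsilon,\qquad a^2-\zeta a\gamma\ge r+\eta/2$$
imply
$$\zeta^2+a^2-2\zeta a\gamma-(1-\epsilon)\log(1-\gamma^2)\ge F+\epsilon. \tag{14}$$
Otherwise, a subsequential limit as $\epsilon\to0$ would be feasible in (6) with value at least $r+\eta/2$.

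Let $\mathcal E$ be the event that $|\zeta^2-1|\le\epsilon$ and that $\gamma\le\gamma_h+\epsilon$ for every $t\ne\theta$ in the support of $G$. The first requirement fails with exponentially small probability. The second is automatic if $y=\gamma_h+\epsilon\ge1$.

If $y<1$, the vectors $v$ lie in at most $\exp(hp+d_p)$ linear subspaces of dimension $j=\lfloor d_p\rfloor+1$. Let $P$ be the projection on any one of these. For $j<y^2p$, Lemma 2.2 of Dasgupta and Gupta (2003) gives
$$\Pr\{\|PZ\|\ge y\|Z\|\}\le\Big(\frac{y^2p}j\Big)^{j/2}\Big(\frac{(1-y^2)p}{p-j}\Big)^{(p-j)/2}=(1-y^2)^{p/2}e^{o(p)}.$$
Since $1-y^2<e^{-2h}$, a union bound gives $\Pr(\mathcal E^c)\le Ce^{-cp}$.

On $A$, we have $W\le C(p+\|Z\|^2)$. As $Q$ has mass at most one, Cauchy-Schwarz shows that $\mathcal E^c$ contributes an exponentially small amount.

On $\mathcal E$, for large $p$ and $t\in A$, we have $W\le Cp$, and $W$ vanishes unless $a^2-\zeta a\gamma\ge r+\eta/2$. Furthermore, (12) gives
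$$Q(dt|X)\le2\exp\{p(F-\zeta^2-a^2+2\zeta a\gamma)/2\}\,G(dt)/u(\theta).$$
For fixed $v\ne0$, the cosine $\gamma$ is independent of $\zeta$ and has density at most $\sqrt p\,(1-\gamma^2)^{(p-3)/2}$. Take the expectation for fixed $t$, and apply (14) with $p\ge3/\epsilon$. The contribution of $\mathcal E$ is then at most
$$Cp^{3/2}e^{-\epsilon p/2}\,G(A)/u(\theta)\le2Cp^{3/2}e^{-\epsilon p/2}.$$
This proves (13). $\square$

*Proof.* (Theorem 3) Take $\theta=0$. By continuity, choose $a>0$, $\gamma$, and $\epsilon>0$ such that
$$\Phi=\Phi(a,\gamma)<F-2\epsilon,\qquad a^2-a\gamma>r(F,h)-\eta,$$
with $\gamma=0$ if $h=0$, and $0<\gamma<\gamma_h$ otherwise. Note that $\Phi\ge1$. We first construct $G_p$, supported in the ball $B=\{\|t\|\le a\sqrt p\}$, with
$$J(0)\le(F-1-\epsilon)p,\qquad \liminf R(0,\delta_{G_p})/p\ge a^2-a\gamma. \tag{15}$$
If $h=0$, a point mass on the boundary of $B$ suffices.

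If $h>0$, draw $N=\lfloor(1-\gamma^2)^{-p/2}\rfloor$ points $t_i$ independently and uniformly from the boundary of $B$. Give the origin mass $\alpha=e^{-(\Phi-1+\epsilon)p/2}$, and give each $t_i$ mass $(1-\alpha)/N$. For large $p$, $N+1\le e^{hp}$. Also $J(0)\le-2\log\alpha$, which proves the first part of (15).

Given $Z$, the cosines between $Z$ and the $t_i$ are independent. Each exceeds a fixed $y\in(0,1)$ with probability $(1-y^2)^{p/2}e^{o(p)}$. Their maximum therefore tends to $\gamma$ in probability, and
$$\frac1N\sum_ie^{\langle Z,t_i\rangle-\|t_i\|^2/2}\ge\exp\{-(\Phi-1)p/2-o_P(p)\}.$$
This is exponentially larger than $\alpha$, so the posterior mass $\pi_0$ of the origin tends to zero in probability. By Lemma 2,
$$\frac{R(0,\delta_{G_p})}p\ge E_0\Big[(1-\pi_0)\Big\{a^2-\frac{\max_i\langle Z,t_i\rangle}p\Big\}\Big].$$
The variable in brackets tends to $a^2-a\gamma$ in probability. It is bounded in absolute value by $a^2+a\|Z\|/\sqrt p$, hence is uniformly integrable. Its expectation over both $Z$ and the $t_i$ thus tends to $a^2-a\gamma$. For each $p$, fix points that attain at least this average. This proves (15).

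Now let $\Lambda_p$ retain $G_p$. We must show that a small posterior mass far away cannot move the mean appreciably. Let $M_0(x)$ and $M_1(x)$ be the integrals of $e^{\langle x,t\rangle-\|t\|^2/2}\Lambda_p(dt)$ over $B$ and $B^c$, respectively. Retention implies that $M_1(X)/M_0(X)\to0$ in probability.

Put $\lambda=1/(4\sqrt p)$ and $X'=(1-\lambda^2)^{1/2}X+\lambda Y$, so that $X'$ has the same law as $X$. Condition on $X$, and suppose $\|X\|\le2\sqrt p$. Since $M_1$ is nonnegative and convex,
$$M_1(X')\ge\lambda\langle\nabla M_1(X),Y\rangle-\tfrac12\lambda\|\nabla M_1(X)\|.$$
This is at least $\frac12\lambda\|\nabla M_1(X)\|$ with conditional probability greater than $0.15$. Also,
$$E[M_0(X')|X]\le M_0(X)\exp\{\lambda^2p(2a+a^2/2)\}=CM_0(X).$$
By Markov's inequality, with conditional probability at least $0.1$,
$$\frac{M_1(X')}{M_0(X')}\ge\frac{\lambda\|\nabla M_1(X)\|}{40\,C\,M_0(X)}.$$
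The left side tends to zero in probability. Hence $\|\nabla M_1(X)\|/M_0(X)=o_P(\sqrt p)$.

Finally,
$$\delta_{\Lambda_p}=\int_Bt\,\Lambda_p(dt|X)+\frac{\nabla M_1}{M_0+M_1}.$$
By retention, the first term differs from $\delta_{G_p}$ by $o_P(\sqrt p)$. Thus $\delta_{\Lambda_p}=\delta_{G_p}+o_P(\sqrt p)$. Since $\|\delta_{G_p}\|\le a\sqrt p$, it follows that $R(0,\delta_{\Lambda_p})\ge R(0,\delta_{G_p})-o(p)$. $\square$

*Proof.* (Corollary 1) The inequality $r(F,h)\ge1$ holds exactly when $F$ is at least the minimum of $\Phi$ subject to $a\ge0$, $a(a-\gamma)\ge1$, and $0\le\gamma\le\gamma_h$. Since $\Phi$ increases in $a$ for $a>\gamma$, the minimum has $\gamma=a-1/a$. With $z=a^2\ge1$,
$$\Phi=2-a\gamma-\log(1-\gamma^2)=3-z-\log(3-z-1/z).$$
The derivative in $z$ has the sign of $z(z-1)^2-1$. It changes sign once, from negative to positive, at $a=a_*$. There $\gamma=a_*^{-2}$ and $1-\gamma^2=2-a_*$. The constrained minimum is therefore $F^*(h)$. Apply Theorems 1, 2, and 3 with $\eta$ small. $\square$

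*Proof.* (Theorem 4) Combine (11), Lemma 3, and Lemma 4 with $A=\mathbb R^p$ and $\beta=0$. Since $\log2+0.8>1.49$,
$$R(\theta,\delta_\Pi)-p\le\rho(\theta)\,p^{-4}\,(2e^{-4.5}-1/38)<0.$$
Admissibility follows as in the remark after Theorem 2. $\square$

*Proof.* (Corollary 2) For the upper bound, take $F=1+\kappa+\epsilon$. Theorem 1(ii) and (7) give $R(\theta,\delta_G)/p\le r(F,h)+\eta+o(1)$, uniformly over the stated class. Let $\epsilon$ and $\eta$ tend to zero. For the lower bound, apply Theorem 3 with $F=1+\kappa$ and $\Lambda_p=G_p$.

As $\kappa\to0$, feasible values of $\gamma$ are $O(\kappa^{1/4})$, and $y(\gamma)^2=\kappa-\gamma^4/2+O(\kappa^{3/2})$. The leading term of $y(y+\gamma)$ is $\gamma(\kappa-\gamma^4/2)^{1/2}$. Its maximum is $(2\kappa/3)^{3/4}$, attained at $\gamma^4=2\kappa/3$. $\square$

*Proof.* (Corollary 3) Put $T(t)=(1+\|t\|^2/p^6)^{-d}$. The measure $TG^\circ$ is finite, and $\log T$ is $L$-Lipschitz. Use (3) with $G\propto TG^\circ$, $\omega\equiv1$, and $F=1.4$. Theorem 4 applies for large $p$.

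The normalization of $G$ may be ignored in evaluating $D$. From $T(t)\le2^dT(\theta)(1+\|v\|^2/p^6)^d$, integration over each $V_j$ gives, for large $p$,
$$\int k(v)T(t)\,G^\circ(dt)\le2^dT(\theta)\max_{0\le i\le d}\frac{p^{3i}\,\Gamma(b-d-i/2)}{2^{i/2}\,\Gamma(b-d)}\le(2p^3)^dT(\theta).$$
With $e_j=\mathrm{dist}(\theta,V_j)$, Jensen's inequality gives
$$\int e^{-\|v\|^2/2}T(t)\,G^\circ(dt)\ge T(\theta)\,w_j\exp\{-e_j^2/2-L(e_j+\sqrt d)\}.$$
Hence $D(\theta)\le p/3+o(p)$ on the stated set, and Theorem 1(ii) applies with $\epsilon=0.05$. To pass from $G$ to $G^\circ$, use Lemma 1 with $\psi(t)=\log T(X)-\log T(t)$, together with (10). $\square$

*Proof.* (Corollary 4) Apply Corollary 3 to the coordinate subspaces with supports $S$ of size at most $d=\lfloor p/\log^2p\rfloor$, taking $w_S\propto e^{-f|S|/2}$. The normalizing sum is at most $(1+e^{-f/2})^p\le2$. The true support therefore has $2\log(1/w_S)\le sf+2=o(p)$.

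First omit the restriction $|S|\le d$. The posterior is then a product, with inclusion probabilities $q(X_i)$, where $q(x)=1/\{1+e^{(f-x^2)/2}\}$. For a zero coordinate, splitting the integral at $|Z_i|=\sqrt f$ gives
$$E\{(1+Z_i^2)q(Z_i)\}\le Cf^{3/2}e^{-f/2}=o(1/p).$$
These coordinates contribute $o(1)$ to the risk and to the expected number of false inclusions. Since $|xq(x)-x|\le\sqrt f$, each nonzero coordinate contributes at most $(\sqrt f+1)^2$ to the risk.

For $s\ge1$, put $y=\{2\log(s\log p)\}^{1/2}\le\sqrt f$. Then $1-q(x)\le e^{-y(|x|-\sqrt f)}$. If $|\theta_i|\ge\sqrt f+y$, this gives $E\{1-q(X_i)\}\le e^{-y^2/2}=1/(s\log p)$. Statements (i) and (ii) thus hold for the product posterior.

The posterior under $G^\circ$ is this product conditioned on $|S|\le d$. By Markov's inequality applied to $2^{|S|}$, the excluded mass $\xi(X)$ satisfies $E_\theta\xi\le C2^{s-d}\le C2^{-d/2}$. The product posterior has second moment about $X$ at most $p(1+f)$. By Cauchy-Schwarz and Lemma 1, the squared distance between the two posterior means is at most $C\xi(X)\{pf+D(X)\}$. By (10), its expectation is smaller than every negative power of $p$. Corollary 3 now transfers (i) and (ii) to $\Pi$. $\square$
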